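\documentclass[11pt,onecolumn,notitlepage,tightenlines,nofootinbib,aps,prl]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\JC}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\lsec}[1]{\medskip\textit{#1.---}}

\begin{document}
\title{Limits of Partial Transposition for Mixedness and Closeness Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Relaxing adaptive single-copy measurements to those with positive partial transpose (PPT) across every cut of the copies was recently shown to give tight lower bounds for purity and product testing. We show that the relaxation is polynomially loose for mixedness testing, state certification and closeness testing. In dimension $d$ and at small trace distance $\eps$, single-copy protocols need $\Omega(d^{3/2}/\eps^2)$ copies for these tasks, while we construct a PPT tester that uses $O(d^{4/3}/\eps^{4/3}+d/\eps^2)$. For $\eps\le d^{-1/2}$ this is optimal and equals the cost with unrestricted measurements. We do not prove optimality for larger $\eps$. If only cuts that transpose at most $k$ copies are constrained, $O(k^{1/4}d/\eps+d/\eps^2)$ copies suffice for mixedness testing. The one-copy transposes behind the recent tight bounds therefore give no more than the unrestricted mixedness bound at any accuracy. Both results come from an exact factorization of the partially transposed Weingarten operator. It shows that tomography by random purification is a PPT measurement once the purifying register has dimension $2d$.
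\end{abstract}
\maketitle

\lsec{Introduction}
The number of copies needed to test a quantum state depends on whether the copies can be measured jointly. The standard example is \emph{mixedness testing}: deciding whether a state on $\C^d$ is maximally mixed or $\eps$-far from it. Joint measurements need $\Theta(d/\eps^2)$ copies~\cite{OW15}. The same number suffices to compare the state with any known target (\emph{certification}) or with a second unknown state (\emph{closeness testing})~\cite{BOW19}. Measuring one copy at a time raises the cost of mixedness testing to $\Theta(d^{3/2}/\eps^2)$. This was shown for nonadaptive protocols in Ref.~\cite{BCL20}, and for adaptive ones, by an intricate martingale argument, in Ref.~\cite{CHLL22}.

Partial transposition offers a way around such arguments. The effects of a single-copy protocol stay positive when any set of copies is transposed, so one can try to prove a lower bound from this PPT property alone~\cite{Harrow}. Akresh and Beckey~\cite{AB26} did so for purity testing and two-party product testing, and recovered the optimal $\Omega(\sqrt d)$ bounds with a short telescoping argument. With Leditzky they extended the bound to every nontrivial unitarily invariant property~\cite{ABL26}. Reference~\cite{AB26} closes by suggesting that the method may give sharp single-copy bounds much more widely.

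Here we show that it cannot do so for the standard example. We construct a PPT tester for closeness, and hence for certification and mixedness, that uses $O(d^{4/3})$ copies at constant accuracy. When $\eps\le d^{-1/2}$ it matches the best joint measurement, so the relaxation misses the entire $\sqrt d$ separation. The proofs in Refs.~\cite{AB26,ABL26} transpose only one copy at a time. For mixedness testing we show that those constraints miss the separation at every accuracy.

To our knowledge, no PPT tester for these tasks was known to beat the single-copy rate. PPT measurements are known to outperform separable ones in other settings, including many-copy discrimination between two laboratories~\cite{CWY23}. The difficulty here is that the input is a product across the copies, and one measurement must be PPT across all of their cuts at once.

The measurement we use is essentially a known one. Pelecanos, Spilecki, Tang and Wright~\cite{PSTW25} obtain optimal tomography by applying the random purification channel~\cite{TWZ25} and then learning the purification. They also interpret this as a pretty good measurement, of the kind used in Ref.~\cite{Haah17}. Wadhwa and Chen~\cite{WC26} use such estimators for testing with joint measurements on batches of copies. Our main structural result is that this collective measurement is PPT across every cut, for any number of copies, when the purifying register has dimension $2d$.

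\lsec{Property Testing under PPT Constraints}
Distances are trace distances $\frac12\|\rho-\sigma\|_1$, and $\tau_d\coloneq\Id/d$. A closeness tester receives copies of $\rho$ and of $\sigma$. With probability at least $2/3$, it must accept if $\rho=\sigma$ and reject if their distance is at least $\eps$. In certification $\sigma$ is known, and we take the worst case over $\sigma$. In mixedness testing $\sigma=\tau_d$. The quoted lower bounds $\Omega(d/\eps^2)$ and $\Omega(d^{3/2}/\eps^2)$ hold for $d$ above, and $\eps$ below, absolute constants. Every $\Omega$ or $\Theta$ statement in this paper carries that proviso.

Each copy is a separate party, and $\Gamma_S$ transposes the copies in $S$. An operator is PPT if all of its partial transposes are positive semidefinite, and a measurement is PPT if all of its effects are. We call a test $\{M,\Id-M\}$ \emph{$k$-PPT-BOTH} if
\begin{align}\label{eq:kppt}
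0\preceq M^{\Gamma_S}\preceq\Id\qquad\text{for all $S$ with $0\le|S|\le k$.}
\end{align}
Without the limit on $|S|$ this is the class PPT-BOTH of Ref.~\cite{AB26}, which contains every adaptive single-copy test. A lower bound deduced from Eq.~\eqref{eq:kppt} applies to every test that satisfies it. Each tester we construct is therefore a limit on all such proofs. The table compares the resulting costs of mixedness testing.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Measurements & Copies & Source\\
\hline
Adaptive single-copy & $\Theta(d^{3/2}/\eps^2)$ & Refs.~\cite{BCL20,CHLL22}\\
PPT-BOTH, $\eps\ge d^{-1/2}$ & $O(d^{4/3}/\eps^{4/3})$ & Theorem~\ref{thm:main}\\
PPT-BOTH, $\eps\le d^{-1/2}$ & $\Theta(d/\eps^2)$ & Theorem~\ref{thm:main}\\
$k$-PPT-BOTH, $k\le\eps^{-4}$ & $\Theta(d/\eps^2)$ & Theorem~\ref{thm:cuts}\\
Unrestricted & $\Theta(d/\eps^2)$ & Ref.~\cite{OW15}\\
\hline
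\end{tabular}
\end{center}

\lsec{Closeness Testing}
Our first result keeps every PPT constraint.

\begin{theorem}[PPT-BOTH closeness testing]\label{thm:main}
For every $d\ge2$ and $0<\eps\le1$, there are PPT-BOTH testers for closeness, certification and mixedness that use
\begin{align}
O\!\left(\frac{d^{4/3}}{\eps^{4/3}}+\frac d{\eps^2}\right)
\end{align}
copies. In particular, for $\eps\le d^{-1/2}$ the PPT-BOTH sample complexity of each task is $\Theta(d/\eps^2)$.
\end{theorem}

Thus any bound obtained from the relaxation falls short of the single-copy complexity by a factor $\Omega(\min\{d^{1/6}\eps^{-2/3},\sqrt d\})$. We outline the construction here. The End Matter contains the algebraic proofs, and the Supplemental Material analyzes the testers.

Let $P_d(\pi)$ permute the factors of $(\C^d)^{\otimes n}$, and let $\mathrm{cyc}(\pi)$ count the cycles of $\pi$. Define
\begin{align}
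G_n(u)\coloneq\sum_{\pi\in\mathcal S_n}u^{\mathrm{cyc}(\pi)}P_d(\pi).
\end{align}
Its inverse is the Weingarten operator with parameter $u$~\cite{CS06}. For a positive integer $u$, let $\gamma_u$ be the Wishart law, that is, the law of $ZZ^\dagger$ for a $d\times u$ standard complex Gaussian matrix $Z$. Wick's formula gives $\int W^{\otimes n}\gamma_u(dW)=G_n(u)$. For $u\ge d$ we obtain the measurement
\begin{align}\label{eq:povm}
M(dW)=G_n(u)^{-1}\,W^{\otimes n}\,\gamma_u(dW).
\end{align}
This is the pretty good measurement for the Wishart ensemble. It is the Gaussian form of the tomography measurement of Ref.~\cite{PSTW25}, with a purifying register of dimension $u$. Each effect is $G_n(u)^{-1}$ conjugated by the product operator $(W^{1/2})^{\otimes n}$, so the measurement is PPT whenever $G_n(u)^{-1}$ is.

\begin{theorem}[The Weingarten operator is PPT]\label{thm:wg}
For all $d,n\ge1$, all real $u>2d-1$ and all $S\subseteq[n]$, the operator $(G_n(u)^{-1})^{\Gamma_S}$ on $(\C^d)^{\otimes n}$ is positive definite.
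\end{theorem}

For $n=2$, the operator is proportional to $u-F$, where $F$ is the swap. Its partial transpose is proportional to $u-d\Phi$, where $\Phi$ is the maximally entangled projector. So $u$ must be at least of order $d$. The content of the theorem is that the threshold does not grow with $n$ or $|S|$. To prove it, we factor the partial transpose into one resolvent for each transposed copy. All factors are invertible for $u>2d-1$, so no eigenvalue can change sign as $u$ decreases from infinity.

We apply Eq.~\eqref{eq:povm} inside small subspaces. Split $\C^d$ into $d/D$ orthogonal blocks of dimension $D$, and write $\rho_b$ for the unnormalized diagonal blocks of $\rho$. Measure which block each copy lies in. Then measure the copies in each block with Eq.~\eqref{eq:povm}, in dimension $D$ and with $u=2D$.

\begin{proposition}\label{prop:gauss}
This measurement is PPT for any number of copies. If that number is Poisson with mean $\nu$, the outcomes $W_b$ of the blocks are independent, and $W_b$ has the law of
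\begin{align}\label{eq:gauss}
(Q_b+Z_b)(Q_b+Z_b)^\dagger,\qquad Q_b=\begin{pmatrix}\sqrt{\nu\rho_b}&0\end{pmatrix}\in\C^{D\times2D},
\end{align}
where $Z_b$ is a $D\times2D$ standard complex Gaussian matrix.
\end{proposition}

What remains is a classical problem with $dD$ real parameters. Haar random blocks retain a trace distance of order at least $\eps\sqrt{D/d}$. Once $\nu\ge dD$, a $\chi^2$ statistic has signal of order at least $\nu\eps^2D/d$ against noise $\sqrt{dD}$. It is therefore enough to take
\begin{align}\label{eq:tradeoff}
\nu\asymp dD+\frac{d^{3/2}}{\eps^2\sqrt D},
\end{align}
and $D\asymp\min\{d,\,d^{1/3}\eps^{-4/3}\}$ gives Theorem~\ref{thm:main}.

The statistical steps adapt familiar ideas. Random bases and subspaces are used in Refs.~\cite{BCL20,Gong24}, the Bures $\chi^2$ divergence in Ref.~\cite{BOW19}, and inner products of independent estimates in Ref.~\cite{WC26}. Setting the weights from a pilot sample comes from classical closeness testing~\cite{DK16}.

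\lsec{Mixedness Testing with Small Cuts}
The telescoping argument of Refs.~\cite{AB26,ABL26} needs Eq.~\eqref{eq:kppt} only for $k=1$. One might try to strengthen it by transposing a few copies at a time. Our second tester limits what this can achieve.

\begin{theorem}[$k$-PPT-BOTH mixedness testing]\label{thm:cuts}
For every $d\ge2$, $k\ge1$ and $0<\eps\le1$, there is a $k$-PPT-BOTH mixedness tester that uses
\begin{align}
O\!\left(\frac{k^{1/4}d}{\eps}+\frac d{\eps^2}\right)
\end{align}
copies. In particular, for $k\le\eps^{-4}$ the $k$-PPT-BOTH sample complexity is $\Theta(d/\eps^2)$.
\end{theorem}

At constant $\eps$, a proof of an $\Omega(d^{1+a})$ bound with $a>0$ must therefore transpose $\Omega(d^{4a})$ copies at once.

The proof uses the same factorization at imaginary $u$. For $u=1/(i\theta)$, the operator $u^nG_n(u)^{-1}$ is the characteristic function of a noisy version of $\sum_{i<j}F_{ij}$, the optimal purity statistic of Ref.~\cite{BOW19}. Its partial transposes have bounded norm as long as $\theta^{-2}\gtrsim k(d^2+n)$. Averaging over these frequencies gives a test that detects a shift of order $d\sqrt k+n$ in the statistic, for $n$ up to order $d^2$. An $\eps$-far state shifts it by order $n^2\eps^2/d$ or more, which gives the stated rate.

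\lsec{Conclusion and outlook}
The PPT relaxation is tight for purity and product testing, but it loses a polynomial factor for mixedness testing, certification and closeness testing. For $\eps\le d^{-1/2}$ we determined the loss: the relaxed problems are as easy as the unrestricted ones. For mixedness testing the same holds at every accuracy if only one-copy transposes are used.

We have not proved a matching lower bound for Theorem~\ref{thm:main} when $\eps\gg d^{-1/2}$, and we do not claim that the exponent $4/3$ is optimal. Theorem~\ref{thm:wg} may also be useful beyond these tasks. Any problem that can be solved from the Gaussian data in Eq.~\eqref{eq:gauss} can be solved by a PPT measurement on $O(\nu)$ copies. This gives a classical check on what a proposed PPT lower bound could achieve.

\section*{End Matter}

\lsec{Preliminaries}
Let $F_{ij}$ swap copies $i$ and $j$, and let $J_m\coloneq\sum_{i<m}F_{im}$ be the Jucys--Murphy operators, with $J_1=0$. We use three standard facts~\cite{Jucys,OV96}. The $J_m$ commute. On $(\C^d)^{\otimes n}$ their eigenvalues are contents of boxes in Young diagrams with at most $d$ rows, so $J_m\succeq1-d$. Finally,
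\begin{align}\label{eq:jucys}
G_n(u)=\prod_{m=1}^n(u+J_m).
\end{align}
By its definition, $G_n(u)$ commutes with every permutation and with every $A^{\otimes n}$. Also $J_m^{\Gamma_m}=d\sum_{i<m}\Phi_{im}\succeq0$.

The following rules are checked on elementary tensors. If $A$ acts outside $S$ and $B$ acts inside $S$, then
\begin{align}\label{eq:rule1}
(AXB)^{\Gamma_S}=B^TA\,X^{\Gamma_S},\qquad (BXA)^{\Gamma_S}=X^{\Gamma_S}AB^T.
\end{align}
If $X_1,\dots,X_q$ act on the complement of $S$ and on pairwise different copies in $S$, then
\begin{align}\label{eq:rule2}
(X_q\cdots X_1)^{\Gamma_S}=X_q^{\Gamma_S}\cdots X_1^{\Gamma_S}.
\end{align}
PPT operators are closed under sums, under tensor products, and under conjugation by a product of single-copy operators, which may be rectangular.

The next two lemmas are forms of known identities for the Yang $R$-matrix. The first is the crossing relation behind the quantum Liouville formula~\cite{Nazarov,Molev}. The second combines it with the fusion procedure~\cite{Okounkov,Molev}. We prove both directly.

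\lsec{Transposing One Copy}
Call $x\in\C$ \emph{admissible} if it is nonreal, or real with $x>d$. For such $x$, the operators $x+J_m$, $x+J_m\pm1$ and $x-d+J_m^{\Gamma_m}$ are invertible. So is the following operator on the first $p$ copies:
\begin{align}\label{eq:z}
z_p(x)\coloneq\Big(1-\frac dx\Big)\prod_{m=1}^p\big(\Id-(x+J_m)^{-2}\big)^{-1}.
\end{align}

\begin{lemma}\label{lem:one}
Let $x$ be admissible, $p\ge0$ and $\Gamma=\Gamma_{p+1}$. Then
\begin{align}
\big[(x+J_{p+1})^{-1}\big]^{\Gamma}=z_p(x)\,\big(x-d+J_{p+1}^{\Gamma}\big)^{-1}.
\end{align}
\end{lemma}

\begin{proof}
Let $R_m\coloneq(x+J_m)^{-1}$, and let $t_m\coloneq\tr_mR_m$, which acts on the first $m-1$ copies. Abbreviate $R=R_{p+1}$ and $J=J_{p+1}$. With $e_{ab}\coloneq\sum_{i\le p}\ketbra ab_i$ and $f_{ab}\coloneq\ketbra ab_{p+1}$, we have $J=\sum_{a,b}e_{ab}f_{ba}$. The operator $J$ commutes with each $e_{ab}+f_{ab}$, and hence so does $R$. By Eq.~\eqref{eq:rule1},
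\begin{align}
(R^\Gamma J^\Gamma)^\Gamma=\sum_{a,b}f_{ba}\,R\,e_{ab}
=\sum_{a,b}f_{ba}\big(e_{ab}R+f_{ab}R-Rf_{ab}\big)=JR+dR-t_{p+1}.
\end{align}
Add $(x-d)R$ to both sides and transpose back. This gives $R^\Gamma(x-d+J^\Gamma)=\Id-t_{p+1}$.

It remains to show that $\Id-t_{p+1}=z_p(x)$. Let $F=F_{m,m+1}$, so that $J_{m+1}=FJ_mF+F$. The resolvent identity gives
\begin{align}\label{eq:res}
R_{m+1}=FR_mF-R_mR_{m+1}F,
\end{align}
where we used that $R_m$ and $R_{m+1}$ commute. Multiplying on the right by $F$ gives $R_{m+1}F=FR_m-R_mR_{m+1}$. Substituting this into Eq.~\eqref{eq:res},
\begin{align}
R_{m+1}=FR_mF-R_mFR_m+R_m^2R_{m+1}.
\end{align}
Tracing out copy $m+1$ yields $t_{m+1}=t_m-R_m^2+R_m^2t_{m+1}$. Equivalently, $(\Id-R_m^2)(\Id-t_{m+1})=\Id-t_m$. Since $t_1=d/x$, induction gives Eq.~\eqref{eq:z}.
\end{proof}

\lsec{Transposing Many Copies}
Because $G_n(u)$ is permutation invariant, we may take $S=\{p+1,\dots,p+q\}$ with $p+q=n$. Write $\Gamma=\Gamma_S$. For $1\le j\le q$, split
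\begin{align}
J_{p+j}=L_j+K_j,\qquad L_j\coloneq\sum_{i\le p}F_{i,p+j},\qquad K_j\coloneq\sum_{l<j}F_{p+l,p+j}.
\end{align}
The $K_j$ are the Jucys--Murphy operators of the copies in $S$. Let $E_c$ be their joint eigenprojections, so that $K_jE_c=c_jE_c$ with $c_j\ge1-d$. The $K_j$ are real symmetric matrices, so $E_c^T=E_c$.

\begin{lemma}\label{lem:many}
Let $u$ be nonreal, or real with $u>2d-1$. Then $(G_n(u)^{-1})^\Gamma$ commutes with every $E_c$. The numbers $x_j\coloneq u+c_j$ are admissible, and
\begin{align}\label{eq:factor}
E_c\,\big(G_n(u)^{-1}\big)^\Gamma=E_c\,G_p(u)^{-1}N_q\cdots N_1,\qquad
N_j\coloneq z_p(x_j)\big(x_j-d+L_j^\Gamma\big)^{-1}.
\end{align}
\end{lemma}

\begin{proof}
Admissibility follows from $c_j\ge1-d$. The projection $E_c$ is a combination of permutations, so it commutes with $G_n(u)^{-1}$. Applying $\Gamma$ and Eq.~\eqref{eq:rule1} gives the commutation claim.

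Define
\begin{align}
B\coloneq G_p(u)^{-1}G_n(u)=(u+L_1+K_1)\cdots(u+L_q+K_q),\qquad
B_c\coloneq(x_1+L_1)\cdots(x_q+L_q).
\end{align}
For $l>j$, the operators $K_j$ and $L_l$ act on disjoint copies. Working from right to left in $BE_c$, we can therefore move each $K_j$ next to $E_c$ and replace it by $c_j$. Thus $BE_c=B_cE_c$. Each $L_j$ is a relabeled copy of $J_{p+1}$, so $B_c$ is invertible. Since $B$ commutes with $E_c$, we have $B_cB^{-1}E_c=B_cE_cB^{-1}=BE_cB^{-1}=E_c$. Hence $B^{-1}E_c=B_c^{-1}E_c$, and
\begin{align}
G_n(u)^{-1}E_c=G_p(u)^{-1}(x_q+L_q)^{-1}\cdots(x_1+L_1)^{-1}E_c.
\end{align}
Now each resolvent touches a single copy in $S$, and these copies are distinct. Apply $\Gamma$, using Eqs.~\eqref{eq:rule1} and~\eqref{eq:rule2}, and then apply Lemma~\ref{lem:one} to each resolvent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wg}]
For real $u>2d-1$, the operator $A(u)\coloneq(G_n(u)^{-1})^\Gamma$ is Hermitian and continuous in $u$. The factors $G_p(u)^{-1}$ and $N_j$ in Eq.~\eqref{eq:factor} are invertible, so $E_cA(u)$ has the same rank as $E_c$. As $A(u)$ commutes with all the $E_c$, it is invertible. Its number of negative eigenvalues is therefore constant on $(2d-1,\infty)$. That number is zero, because $u^nA(u)\to\Id$ as $u\to\infty$.
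\end{proof}

On the imaginary axis, the factorization gives a norm bound.

\begin{lemma}\label{lem:imag}
For real $\theta$, let $X_\theta\coloneq\prod_{m=1}^n(\Id+i\theta J_m)^{-1}$. For every $S\subseteq[n]$,
\begin{align}
\big\|X_\theta^{\Gamma_S}\big\|_\infty\le\exp\!\big(\theta^2|S|(\tfrac32d^2+n)\big).
\end{align}
\end{lemma}

\begin{proof}
We may assume $\theta\ne0$. Put $u=1/(i\theta)$, so that $X_\theta=u^nG_n(u)^{-1}$. For imaginary $u$ and Hermitian $A$ we have $\|u(u+A)^{-1}\|_\infty\le1$. This applies to each factor of $u^pG_p(u)^{-1}$ and to each $u(x_j-d+L_j^\Gamma)^{-1}$. By Lemma~\ref{lem:many},
\begin{align}
\|X_\theta^\Gamma\|_\infty=\max_c\|E_cX_\theta^\Gamma\|_\infty\le\max_c\prod_{j=1}^q\|z_p(x_j)\|_\infty.
\end{align}
Since $c_j>-d$, the scalar factor in Eq.~\eqref{eq:z} satisfies
\begin{align}
\Big|1-\frac d{x_j}\Big|^2=1+\frac{d^2-2c_jd}{\theta^{-2}+c_j^2}\le1+3d^2\theta^2.
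\end{align}
Each other factor is normal, with eigenvalues of the form $1+1/(w^2-1)$ where $|\mathrm{Im}\,w|=1/|\theta|$. Here $|w^2-1|=|w-1||w+1|\ge\theta^{-2}$, so its norm is at most $1+\theta^2$. Thus $\|z_p(x_j)\|_\infty\le\exp(\theta^2(\frac32d^2+p))$.
\end{proof}

\section*{Supplemental Material}
\subsection*{Closeness Testing Details}

A standard complex Gaussian matrix has independent entries with $\E|Z_{ij}|^2=1$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and use three standard facts.
\begin{enumerate}
\item[(a)] If $d\ge3$ and $f$ is an $L$-Lipschitz function on the unitary group for $\|\cdot\|_2$, then for Haar random $U$ we have $\Pr[|f(U)-\E f|>t]\le2e^{-c_0dt^2/L^2}$, with $c_0>0$ absolute~\cite{Meckes}.
\item[(b)] The unit sphere of $\C^D$ has a $1/4$-net of at most $81^D$ points. For Hermitian $A$, $\|A\|_\infty$ is at most twice the maximum of $|\langle x|A|x\rangle|$ over the net~\cite{Vershynin}.
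\item[(c)] A $D\times4D$ standard complex Gaussian matrix satisfies $\E\|Z\|_\infty^4=O(D^2)$~\cite{Vershynin}.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Fix the block label of every copy and the outcomes $W_b$. The corresponding effect is a tensor product over the blocks. A block with $m$ copies contributes
\begin{align}
(V_bW_b^{1/2})^{\otimes m}\,G_m(2D)^{-1}\,(W_b^{1/2}V_b^\dagger)^{\otimes m},
\end{align}
where $V_b:\C^D\to\C^d$ is the inclusion of the block. Theorem~\ref{thm:wg} in dimension $D$ shows that this operator is PPT. Hence the whole effect is PPT. A block with no copies outputs a sample of $\gamma_{2D}$.

Next, let $O\prec\Id$ be Hermitian on $\C^D$ and put $R=(\Id-O)^{-1}$. Weighting the Gaussian density of $Z$ by $e^{\tr[OZZ^\dagger]}$ multiplies its mass by $(\det R)^{2D}$ and changes the covariance of each column to $R$. Therefore
\begin{align}
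\int e^{\tr[OW]}\,W^{\otimes m}\,\gamma_{2D}(dW)=(\det R)^{2D}\,G_m(2D)\,R^{\otimes m}.
\end{align}
So on $m$ copies of a state $\omega$, the outcome of Eq.~\eqref{eq:povm} satisfies $\E\,e^{\tr[OW]}=(\det R)^{2D}(\tr[\omega R])^m$. Under Poisson sampling the blocks receive independent Poisson numbers of copies. Block $b$ has mean $\nu\tr\rho_b$ and state $\rho_b/\tr\rho_b$. Averaging over $m$,
\begin{align}\label{eq:mgf}
\E\,e^{\tr[OW_b]}=(\det R)^{2D}\exp\!\big(\nu\tr[\rho_b(R-\Id)]\big).
\end{align}
Completing the square shows that Eq.~\eqref{eq:gauss} has the same moment generating function.
\end{proof}

Let $\PC$ be the pinching onto the diagonal blocks, and let $W=\bigoplus_bW_b$. Expanding the logarithm of Eq.~\eqref{eq:mgf} to second order gives, for block-diagonal Hermitian $O$,
\begin{align}\label{eq:moments}
\E\,W=2D\,\Id+\nu\PC(\rho),\qquad
\Var\big(\tr[OW]\big)=2D\tr[O^2]+2\nu\tr[\PC(\rho)O^2].
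\end{align}
We next bound the trace distance that random blocks retain.

\begin{lemma}\label{lem:blocks}
There are absolute constants $c_1\in(0,1]$ and $D_0\ge3$ with the following property. Suppose that $D$ divides $d$, and that $D=d$ or $D\ge\max\{D_0,d^{1/3}\}$. Then for every traceless Hermitian $\Delta$ and Haar random $U$, with probability at least $0.95$,
\begin{align}
\|\PC(U\Delta U^\dagger)\|_1\ge c_1\sqrt{D/d}\;\|\Delta\|_1.
\end{align}
\end{lemma}

\begin{proof}
The case $D=d$ is trivial. Otherwise normalize $\|\Delta\|_1=1$, and put $f(U)=\|\PC(U\Delta U^\dagger)\|_1$. Let $O$ be the traceless part of $\mathrm{sign}(\Delta)$. Then $\|O\|_\infty\le2$ and $\tr[O\Delta]=1$. Define
\begin{align}
\tilde O=\PC(UOU^\dagger),\qquad g(U)=\tr\big[\tilde O\,\PC(U\Delta U^\dagger)\big].
\end{align}
On the traceless matrices, $\PC$ is an orthogonal projection of rank $dD-1$. By Schur's lemma its Haar average is a scalar on that space, so
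\begin{align}
\E\,g=\frac{dD-1}{d^2-1}\ge\frac D{2d}.
\end{align}
For a unit vector $x$, the function $U\mapsto\langle x|UOU^\dagger|x\rangle$ has mean zero and is $4$-Lipschitz. Put $t=K\sqrt{D/d}$. By (a), (b) and a union bound over the blocks,
\begin{align}
\Pr\big[\|\tilde O\|_\infty>t\big]\le2d\cdot81^De^{-c_0K^2D/64}\le\frac1{8d}.
\end{align}
The last step holds for a large absolute constant $K$, because $d\le D^3$. We always have $g\le\|\tilde O\|_\infty f\le2$. Hence $\E g\le t\,\E f+1/(4d)$, which gives $\E f\ge\sqrt{D/d}/(4K)$.

Finally, $f$ is $2$-Lipschitz, since $\|U\Delta U^\dagger-V\Delta V^\dagger\|_1\le2\|U-V\|_2\|\Delta\|_2$. By (a), $\Pr[f<\frac12\E f]\le2e^{-c_0D/(256K^2)}$. This is at most $0.05$ when $D_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to test closeness, since the outcomes for a known $\sigma$ can be sampled classically. Embedding each copy in a larger space, we may assume that $d$ is a power of two. Let $D'$ be the least power of two that is at least $\max\{D_0,d^{1/3}\eps^{-4/3}\}$. Set
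\begin{align}
D=\min\{d,D'\},\qquad \nu=\Big\lceil dD+\frac{C_2\,d^{3/2}}{\eps^2\sqrt D}\Big\rceil,\qquad t=10\sqrt{C_1dD},
\end{align}
where the absolute constants $C_1$ and $C_2$ are fixed below. Then $\nu=O(d^{4/3}\eps^{-4/3}+d\eps^{-2})$, and Lemma~\ref{lem:blocks} applies.

\emph{The tester.} Work in the real space of block-diagonal Hermitian matrices, with $\langle A,B\rangle=\tr[AB]$. For $H\succ0$ in this space, let $\JC_H(O)\coloneq HO+OH$. This map is self-adjoint and positive definite, with $\langle O,\JC_HO\rangle=2\tr[HO^2]$.

Apply one Haar random unitary $U$ to every copy. Run the measurement of Proposition~\ref{prop:gauss}, with mean $\nu$, on three independent batches of each state. Call the outcomes $W^\rho_i$ and $W^\sigma_i$ for $i=0,1,2$. Compute
\begin{align}
H=W_0^\rho+W_0^\sigma+2D\,\Id,\qquad Y_i=W_i^\rho-W_i^\sigma,\qquad T=\langle Y_1,\JC_H^{-1}Y_2\rangle,
\end{align}
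and accept if $T\le t$. To fix the number of copies, reserve $100\nu$ for each batch and reject if a Poisson count exceeds this. By Markov's inequality this changes the acceptance probability by at most $0.06$, so we analyze the untruncated test. Both final effects are sums and integrals of PPT operators. The test is therefore PPT-BOTH across all copies of both states.

\emph{Mean and variance.} Fix $U$. Let $\tilde\rho=\PC(U\rho U^\dagger)$ and $\tilde\sigma=\PC(U\sigma U^\dagger)$, and put
\begin{align}
\tilde\Delta=\tilde\rho-\tilde\sigma,\qquad\Sigma=2D\,\Id+\nu(\tilde\rho+\tilde\sigma).
\end{align}
By Eq.~\eqref{eq:moments}, $Y_1$ and $Y_2$ have mean $\nu\tilde\Delta$ and covariance operator $\JC_\Sigma$. They are independent of each other and of $H$. Let $y=\nu\JC_H^{-1/2}\tilde\Delta$ and $\mathcal A=\JC_H^{-1/2}\JC_\Sigma\JC_H^{-1/2}$. Conditionally on $H$,
\begin{align}
\mu\coloneq\E\,T=\langle y,y\rangle,\qquad\Var T=\mathrm{Tr}\,\mathcal A^2+2\langle y,\mathcal Ay\rangle.
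\end{align}
Let $\kappa_b$ be the least number with $\Sigma_b\preceq\kappa_bH_b$, and put $v=D^2\sum_b\kappa_b^2$. The map $\mathcal A$ preserves the $D^2$-dimensional space of block $b$, and $0\preceq\mathcal A\preceq\kappa_b$ there. Since $\max_b\kappa_b\le\sqrt v$,
\begin{align}\label{eq:var}
\Var T\le v+2\mu\sqrt v.
\end{align}
For the mean, apply Cauchy--Schwarz with $O=\mathrm{sign}(\tilde\Delta)$:
\begin{align}\label{eq:signal}
\nu^2\|\tilde\Delta\|_1^2=\langle O,\nu\tilde\Delta\rangle^2\le\langle O,\JC_HO\rangle\,\mu\le2\mu\tr H.
\end{align}

\emph{The pilot sample.} By Proposition~\ref{prop:gauss}, $H_b$ has the law of $(Q+Z)(Q+Z)^\dagger+2D\,\Id$. Here $Z$ is a $D\times4D$ standard Gaussian matrix and $QQ^\dagger=\nu(\tilde\rho_b+\tilde\sigma_b)$. Since
\begin{align}
QQ^\dagger\preceq2(Q+Z)(Q+Z)^\dagger+2ZZ^\dagger,
\end{align}
we have $\kappa_b\le2+\|Z\|_\infty^2/D$. By (c), $\E\kappa_b^2=O(1)$, so $\E v=O(dD)$. Also $\E\tr H=6dD+2\nu\le8\nu$. By Markov's inequality there is an absolute constant $C_1$ such that, with probability at least $0.9$,
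\begin{align}\label{eq:good}
v\le C_1dD=t^2/100\qquad\text{and}\qquad\tr H\le160\nu.
\end{align}

\emph{Correctness.} Assume Eq.~\eqref{eq:good}. If $\rho=\sigma$, then $\mu=0$, and Chebyshev's inequality gives $\Pr[T>t]\le v/t^2\le0.01$.

If $\|\rho-\sigma\|_1\ge2\eps$, then $\|\tilde\Delta\|_1\ge2c_1\eps\sqrt{D/d}$ except with probability $0.05$ over $U$. In that case Eq.~\eqref{eq:signal} gives
\begin{align}
\mu\ge\frac{c_1^2\,\nu\eps^2D}{80\,d}\ge\frac{c_1^2C_2}{80}\sqrt{dD}\ge100\,t
\end{align}
for a large enough $C_2$. Then $\sqrt v\le\mu/1000$, and Eq.~\eqref{eq:var} gives $\Pr[T\le t]\le4\Var T/\mu^2<0.01$.

In both cases the total error is at most $0.06+0.1+0.05+0.01<1/3$. For $\eps\le d^{-1/2}$ we have $d^{4/3}\eps^{-4/3}\le d\eps^{-2}$, and the matching lower bound is the unrestricted one of Ref.~\cite{OW15}.
\end{proof}

\subsection*{Small-Cut Mixedness Testing Details}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
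Theorem~\ref{thm:main} covers $\eps\le d^{-1/2}$, so assume $\eps>d^{-1/2}$. Take
\begin{align}\label{eq:n}
n\ge C\big(k^{1/4}d/\eps+d/\eps^2\big)
\end{align}
for a large absolute constant $C$. Note that this implies $n\ge C/\eps^4$.

\emph{The test.} Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean one. Define
\begin{align}
\hat V=\sum_{m=1}^n\xi_mJ_m-\frac1d\binom n2,\qquad
X=\E_\xi\,e^{-s^2\hat V^2/2},\qquad
s^{-2}=20\Big(kd^2+n^2+\frac{n^3}{d^2}\Big).
\end{align}
The $J_m$ commute, and $\E\,e^{-i\theta\xi c}=(1+i\theta c)^{-1}$ for real $c$. So for a centered Gaussian $\theta$ of variance $s^2$,
\begin{align}
X=\E_\theta\E_\xi\,e^{-i\theta\hat V}=\E_\theta\,e^{i\theta\binom n2/d}X_\theta.
\end{align}
If $|S|\le k$, then $|S|(\frac32d^2+n)\le\frac32(kd^2+n^2)\le3/(40s^2)$. By Lemma~\ref{lem:imag},
\begin{align}
\|X^{\Gamma_S}\|_\infty\le\E_\theta\,e^{3\theta^2/(40s^2)}=(1-3/20)^{-1/2}<1.1.
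\end{align}
As $X$ is Hermitian, the effect $M=\frac12(\Id+X/1.1)$ satisfies Eq.~\eqref{eq:kppt}.

\emph{Moments.} Let $V$ be the outcome of drawing $\xi$ and measuring $\hat V$ on $\rho^{\otimes n}$. Then $\tr[X\rho^{\otimes n}]=\E\,e^{-s^2V^2/2}$. Put $p_j=\tr[\rho^j]$ and $\delta=\|\rho-\tau_d\|_2^2$. Expanding about $\tau_d$,
\begin{align}
p_2=\frac1d+\delta,\qquad p_3\le\frac1{d^2}+\frac{3\delta}d+\delta^{3/2},\qquad p_3-p_2^2\le\frac\delta d+\delta^{3/2}.
\end{align}
Since $\sum_mJ_m=\sum_{i<j}F_{ij}$, the mean of $V$ is $\mu=\binom n2\delta$. The $\xi_m$ have variance one, so $\Var V$ is the variance of $\sum_mJ_m$ plus the expectation of $\sum_mJ_m^2$. A product of two swaps has expectation $1$, $p_3$ or $p_2^2$, according as they share two, one or no copies. Counting these pairs,
\begin{align}
\Var V&=\binom n2(1-p_2^2)+6\binom n3(p_3-p_2^2)+\binom n2+2\binom n3p_3\\
&\le n^2+\frac{n^3}{d^2}+2n^3\Big(\frac\delta d+\delta^{3/2}\Big).
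\end{align}

\emph{Correctness.} If $\rho=\tau_d$, then $\mu=\delta=0$, and $\tr[X\rho^{\otimes n}]\ge1-\frac12s^2\Var V\ge39/40$.

If $\rho$ is $\eps$-far from $\tau_d$, then $\delta\ge4\eps^2/d$ and $\mu\ge n^2\delta/4\ge n^2\eps^2/d$. By Eq.~\eqref{eq:n},
\begin{align}
\frac{\Var V}{\mu^2}&\le16\Big(\frac1{n^2\delta^2}+\frac1{nd^2\delta^2}+\frac2{nd\delta}+\frac2{n\sqrt\delta}\Big)=O(1/C),\\
\frac1{s^2\mu^2}&\le20\Big(\frac{kd^4}{n^4\eps^4}+\frac{d^2}{n^2\eps^4}+\frac1{n\eps^4}\Big)=O(1/C).
\end{align}
For large $C$, Chebyshev's inequality gives
\begin{align}
\tr[X\rho^{\otimes n}]\le\frac{4\Var V}{\mu^2}+e^{-s^2\mu^2/8}\le\frac1{10}.
\end{align}
Thus $M$ accepts $\tau_d$ with probability at least $0.94$, and accepts an $\eps$-far state with probability at most $0.55$. Repeating on a constant number of batches and thresholding the count brings the error below $1/3$. A set of at most $k$ copies meets each batch in at most $k$ copies, so the combined test is still $k$-PPT-BOTH.

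For $k\le\eps^{-4}$ the number of copies is $O(d/\eps^2)$, which matches the lower bound of Ref.~\cite{OW15}.
\end{proof}

When $\eps>d^{-1/2}$, Eq.~\eqref{eq:n} holds with $k=n$ as soon as $n$ is a large multiple of $(d/\eps)^{4/3}$. In that range, this gives a second proof of Theorem~\ref{thm:main} for mixedness testing, which uses neither random blocks nor Theorem~\ref{thm:wg}.

\end{document}
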